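# Shared Shapes of Orientation Tuning in Recurrent Networks without Feature-Specific Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Orientation tuning curves in the primary visual cortex vary from cell to cell. Linear and mean-field theories attribute part of this diversity to connections that ignore preferred orientations. Here we ask whether a network with such connections, however nonlinear, could avoid it. We assume cosine-tuned inputs with independent, uniformly distributed preferred orientations, and a network that depends on these orientations only through its input rates. Suppose that, for almost every assignment of orientations, the tuning curve of a neuron agrees up to gain and shift with a fixed symmetric, single-peaked Lipschitz template. We prove that if the template is positive at 45° from its peak, the neuron depends on at most one input. If the template vanishes there, the neuron depends on at most two inputs, unless the template is one lobe of a power of a cosine, in which case any number is possible. In the first case, the mean squared error of the template fit is comparable to the squared distance from a single-input response of that shape, with a constant that depends only on the template. We also prove that the nonlinear part of any response has at most four times the mean power of the residual of a cosine fit. The factor four is optimal. No assumption on the size, topology or stability of the network is needed.

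## Introduction

Neurons in the primary visual cortex disagree about the best orientation of a stimulus, and also about how much the orientation matters. The width and depth of tuning vary widely in monkeys and in mice [1–3]. In the ring model [4], by contrast, all tuning curves are shifted copies of each other. That model relies on feature-specific connectivity, for which there is little evidence in mice at eye opening [5]. This has motivated mean-field theories of networks whose wiring is independent of the preferred orientations (POs) of the inputs [6–8].

Sadeh and Rotter [9] showed that such networks generate diversity even when all neurons are identical and have the same in-degrees. Each neuron adds up tuning vectors that point in random directions, and the length of the sum follows a Rice distribution. Their calculation linearizes the dynamics and retains the first order in the recurrent coupling. It agrees with simulations for many topologies, but fails when the uniform state is strongly unstable. They concluded that linear mechanisms account for the distribution in the stable regime, and left nonlinear mechanisms for future work.

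This raises a question that no analysis of a particular model can settle. Is diversity a consequence of the linear regime, or is it forced by the absence of feature-specific connectivity? Thresholds, normalization or attractor dynamics might conceivably restore a common shape. One mechanism that does so is known. A rectified power law, applied to a linear sum, changes only its gain when the amplitude of the sum changes, and this property singles out power laws among static nonlinearities [10, 11]. That result, however, assumes a given input followed by a static nonlinearity. To our knowledge, the question has not been posed for general networks.

Here we answer it for all symmetric, single-peaked Lipschitz shapes. The largest number of inputs on which a neuron can depend, if its tuning curve always has the prescribed shape up to gain and shift, is as follows.

| Shape | Number of inputs |
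|---|---|
| Positive at 45° from the peak | one |
| One lobe of a power of a cosine | unlimited |
| Any other | two |

We prove a quantitative form of the first case that is uniform in the size of the network. We also show that nearly cosine tuning curves force a response to be nearly linear, whereas a Rice distribution of selectivity does not.

## Methods

### Network Model

As in [9], the network receives $N$ inputs with rates

$$s_j(\theta)=s_b\big[1+m\cos(2(\theta-\theta_j^*))\big],$$

where $0<m\le1$ and the POs $\theta_j^*$ are independent and uniform on $[0,\pi)$. We put $t=2\theta$ and $\varphi_j=-2\theta_j^*$, so that $\varphi$ is uniform on $\mathbb T^N$, with $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals, Fourier coefficients and norms $\|\cdot\|$ on tori refer to $L^2$ of the uniform probability measure.

We fix the wiring and one neuron. Our assumption is that its rate is a function $\Psi(s_1,\dots,s_N)$ of the input rates, where $\Psi$ does not depend on the POs. We write

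$$f(\varphi)=\Psi\big(s_b[1+m\cos\varphi_1],\dots,s_b[1+m\cos\varphi_N]\big).$$

This includes the spiking networks of [9], stable or not, with no approximation. There, $\Psi$ is the expected spike count per unit time in a fixed window, starting from a state that is independent of the POs.

Accordingly, a **response** is any real $f\in L^2(\mathbb T^N)$ that is even in each coordinate. Responses that agree almost everywhere are identified. The **tuning curve** is

$$R_\varphi(t)=f(\varphi+t\mathbf 1),\qquad \hat R_\varphi(k)=\sum_{n\cdot\mathbf 1=k}\hat f(n)e^{in\cdot\varphi},\tag{1}$$

with $\mathbf 1=(1,\dots,1)$. Its baseline and modulation are $\mathrm{F0}=\hat R_\varphi(0)$ and $\mathrm{F2}=2|\hat R_\varphi(1)|$.

Our analysis rests on one observation. An input rate does not reveal on which side of the PO the stimulus lies. For every sign vector $\varepsilon\in\{\pm1\}^N$, evenness therefore gives

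$$f(\varphi+t\varepsilon)=R_{\varepsilon\varphi}(t),\tag{2}$$

where $\varepsilon\varphi$ is the coordinatewise product. The tuning curves thus describe $f$ in $2^N$ directions. The coefficients $\hat f(n)$ are real and satisfy $\hat f(\varepsilon n)=\hat f(n)$. For uniformly random $\varepsilon$ it follows that

$$\mathbb E|\hat R_\varphi(k)|^2=\sum_n\hat f(n)^2\,\mathbb P(n\cdot\varepsilon=k).\tag{3}$$

### Templates and Misfit

A **template** is a non-constant Lipschitz function $g\ge0$ on $\mathbb T$ that is even and non-increasing on $[0,\pi]$. Then $\hat g(0)>0$ and $\hat g(1)>0$.

We call $g$ **broad** if $g(\pi/2)>0$, which means a positive rate at 45° from the peak. In that case $g(t)+g(t+\pi)>0$ for all $t$. Otherwise $g$ is **narrow**, and $\{g>0\}=(-\ell/2,\ell/2)$ for some $\ell\le\pi$. A **power lobe** is a narrow template of the form

$$g(t)=g(0)\cos^p(kt)\ \text{ for }|t|\le\frac{\pi}{2k},\qquad g(t)=0\ \text{ elsewhere},$$

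with an integer $k\ge1$ and a real $p\ge1$.

The curves of shape $g$, with free gain and with fixed gain, form the sets

$$M=\{Bg(\cdot+c):B\ge0,\ c\in\mathbb T\},\qquad M_1=\{g(\cdot+c):c\in\mathbb T\}.$$

Both are closed, and their bounded subsets are relatively compact. The corresponding **misfits** are

$$D(f)=\mathbb E\operatorname{dist}(R_\varphi,M)^2,\qquad D_1(f)=\mathbb E\operatorname{dist}(R_\varphi,M_1)^2 .$$

A curve in $M$ is determined by its first Fourier coefficient. We need this in quantitative form.

**Lemma 1.** *If $w$ is a difference of two elements of $M$, then*

$$|\hat w(k)|\le\max(1,|k|)\,\frac{|\hat g(k)|}{\hat g(1)}\,|\hat w(1)|.$$

*Hence $\|w\|\le C_g|\hat w(1)|$, and the fraction of $\|w\|^2$ in frequencies $|k|>L$ tends to zero as $L\to\infty$, uniformly in $w$.*

*Proof.* We have $\hat w(k)=\hat g(k)(Be^{ikc}-B'e^{ikc'})$. The second factor has squared modulus $(B-B')^2+4BB'\sin^2(k(c-c')/2)$. Now use $|\sin kx|\le|k||\sin x|$ and $\sum k^2\hat g(k)^2<\infty$. ∎

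**Lemma 2.** *Let $f\in L^2(\mathbb T^n)$, and let $v_1,\dots,v_r$ be integer vectors spanning $\mathbb R^n$. Suppose that for each $i$ and almost every $\psi$, the curve $t\mapsto f(\psi+tv_i)$ belongs to $M$. Then $f$ has a Lipschitz representative, for which all these curves belong to $M$. The same holds for $M_1$.*

*Proof.* Let $A_i$ denote averaging along $v_i$, and let $\kappa=g(0)/\hat g(0)$. Then $0\le f\le\kappa A_if$ almost everywhere. Since the $A_i$ preserve order,

$$f\le\kappa^rA_1\cdots A_rf=\kappa^r\hat f(0).$$

The gains are therefore bounded. So are the distributional derivatives of $f$ along the $v_i$, and thus $f$ is Lipschitz. The remaining claim follows from continuity, because $M$ and $M_1$ are closed. ∎

### Random Signs and Random Phases

The next lemma is a small case of Erdős's argument for the Littlewood–Offord problem [12].

**Lemma 3.** *If $n\in\mathbb Z^N$ is non-zero, then $\mathbb P(n\cdot\varepsilon=0)\le1/2$. If $n$ has at least two non-zero entries, then $\mathbb P(|n\cdot\varepsilon|=k)\le3/4$ for every $k$.*

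*Proof.* For the first claim, flip one sign belonging to a non-zero entry. With exactly two non-zero entries, $|n\cdot\varepsilon|$ takes two different values with equal probability. With three or more, we may assume that three entries are positive and condition on all other signs. The sign patterns giving any one value of the sum form an antichain in $\{\pm1\}^3$, so there are at most three of them. The values $\pm k$ thus account for at most six of the eight patterns. ∎

We also need a planar counterpart of the variance bounds for real sums in [13, 14].

**Lemma 4.** *For real $a_j$ and $z=\sum_ja_je^{i\varphi_j}$,*

$$\operatorname{Var}|z|\ge\tfrac18\Big(\sum_ja_j^2-\max_ja_j^2\Big).$$

*Proof.* Put $V=\sum a_j^2$, $p_2=\sum a_j^4$ and $p_3=\sum a_j^6\le Vp_2$. We may assume $V^2>p_2$. Expanding gives

$$\mathbb E|z|^2=V,\qquad \mathbb E|z|^4=2V^2-p_2,\qquad \mathbb E|z|^6=6V^3-9Vp_2+4p_3 .$$

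Let $z'$ be an independent copy of $z$, and let $W=|z|^2-|z'|^2$. Then $\mathbb EW^2=2(V^2-p_2)$ and

$$\mathbb E[W^2|z|^2]=4V^3-8Vp_2+4p_3\le4V(V^2-p_2).$$

The Cauchy–Schwarz inequality, applied to $W^2=(|z|-|z'|)\cdot W(|z|+|z'|)$, gives

$$(\mathbb EW^2)^2\le2\operatorname{Var}|z|\cdot4\,\mathbb E[W^2|z|^2].$$

Hence $\operatorname{Var}|z|\ge(V^2-p_2)/(8V)$. Finally, $p_2\le V\max_ja_j^2$. ∎

### Tuning Surfaces

To remove the dependence on $N$, we move along two sign vectors at once:

$$F(x,y)=f(\varphi+x\varepsilon+y\varepsilon').\tag{4}$$

By Eq. (2), the rows $F(x,\cdot)$ and the columns $F(\cdot,y)$ are tuning curves. Since $\varepsilon+\varepsilon'$ has even entries,

$$F(x+\pi,y+\pi)=F(x,y).\tag{5}$$

We call any real $F\in L^2(\mathbb T^2)$ satisfying Eq. (5) a **surface**. It is a **plane wave** if $F(x,y)=G(x\pm y)$ with $G\in M$.

If almost all rows and columns of a surface belong to $M$, Lemma 2 allows us to write, at every point,

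$$F(x,y)=B(x)\,g(y+\alpha(x))=\tilde B(y)\,g(x+\beta(y)).\tag{6}$$

We call $F$ **blocked** if $\alpha$ is locally constant on $\{B>0\}$ and $\beta$ is locally constant on $\{\tilde B>0\}$.

**Lemma 5.** *Let $F\neq0$ be a surface with almost all rows and columns in $M$.*

*(i) If $g$ is broad, or if almost all rows and columns belong to $M_1$, then $F$ is a plane wave.*

*(ii) If $g$ is narrow and not a power lobe, then $F$ is a plane wave or is blocked.*

*Proof.* Row $x$ has Fourier coefficients $B(x)\hat g(0)$ and $B(x)e^{i\alpha(x)}\hat g(1)$ at frequencies $0$ and $1$. Hence $B$ is Lipschitz, and $\alpha$ is locally Lipschitz where $B>0$. By Eq. (5), $B$ has period $\pi$, and $\alpha(x+\pi)\equiv\alpha(x)+\pi$ modulo $2\pi$. The same applies to $\tilde B$ and $\beta$. Below, the support of a row or column means the set where it is positive.

*Step 1: a vanishing row or column.* By symmetry, suppose that $B(x_0)=0$. This is impossible for fixed gain. It is also impossible for broad $g$, since every column would vanish at $x_0$ and $x_0+\pi$, and hence identically. So $g$ is narrow, and we show that $F$ is blocked.

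Let $I$ be a component of $\{B>0\}$. It is an open arc disjoint from $I+\pi$. Let $J$ be the union of the supports of the rows $x\in I$, which is open and connected. The support of a non-zero column is an arc inside $\{B>0\}$. Columns in $J$ therefore have their support in $I$, and columns in $J+\pi$ have theirs in $I+\pi$. Thus $J$ is an arc disjoint from $J+\pi$, and we identify it with an interval $(0,L)$.

Row $x\in I$ has support $(a(x),a(x)+\ell)$, where $a$ is continuous with infimum $0$. For $0<y<\ell$, column $y$ has support $\{x\in I:a(x)<y\}$. These are nested open arcs of the same length $\ell$, so they coincide. Hence $a$ takes no value in $(0,\ell)$, and by continuity $a\equiv0$. All rows in $I$ then have support $J$, and all columns in $J$ have support $I$. Since supports determine phases, $F$ is blocked.

*Step 2: a relation between the phases.* From now on, $B$ and $\tilde B$ are positive everywhere. Lift $\alpha$ and $\beta$ to Lipschitz functions on $\mathbb R$. Then $\alpha(x+\pi)=\alpha(x)+\nu\pi$ and $\beta(y+\pi)=\beta(y)+\tilde\nu\pi$, with integers $\nu,\tilde\nu$. In Steps 3 and 4 we find numbers $\omega$ and $c_\omega$ such that

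$$\beta(\omega-\alpha(x))=c_\omega-x\qquad\text{for all }x.\tag{7}$$

This relation implies $\nu=\tilde\nu=\pm1$. It also shows that $\alpha$ is a homeomorphism of $\mathbb R$, with Lipschitz inverse $\alpha^{-1}(\xi)=c_\omega-\beta(\omega-\xi)$.

Given Eq. (7), it is enough to show that $\alpha$ is affine. Indeed, $\beta$ is then affine too, and both have slope $\nu$. With $z=y+\nu x$, Eq. (6) reads

$$B(x)g(z+c)=\tilde B(z-\nu x)g(z+\tilde c)$$

for constants $c,\tilde c$. Dividing by the integral over $x$ gives $B(x)/\!\int\! B=\tilde B(z-\nu x)/\!\int\!\tilde B$ for all $x$ and all $z$ in an open interval. Thus $\tilde B$ and $B$ are constant, and $F$ is a plane wave.

*Step 3: proof of (i).* For fixed gain, put $q=g$. For broad $g$, put $q=g/(g+g(\cdot+\pi))$ and divide Eq. (6) by

$$F(x,y)+F(x,y+\pi)=F(x,y)+F(x+\pi,y).$$

In both cases we obtain $q(y+\alpha(x))=q(x+\beta(y))$, where $q$ is continuous, even, non-constant and non-increasing on $[0,\pi]$.

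A monotone function has at most countably many plateaus. There are therefore uncountably many $\omega\in(0,\pi)$ such that $q$ takes the value $q(\omega)$ only on $\pm\omega+2\pi\mathbb Z$. For such $\omega$, setting $y=\omega-\alpha(x)$ shows that the continuous function $x+\beta(\omega-\alpha(x))$ takes values in this discrete set. This gives Eq. (7).

Comparing the formulas for $\alpha^{-1}$ obtained from two such numbers, we see that $\beta'$ has period $\omega-\omega'$. A bounded measurable function with uncountably many periods is constant almost everywhere. So $\beta$ and $\alpha$ are affine.

*Step 4: proof of (ii).* Take $\omega=-\ell/2$. The point $(x,\omega-\alpha(x))$ lies on the boundary of $\{F>0\}$. Hence $x+\beta(\omega-\alpha(x))\in\pm\ell/2+2\pi\mathbb Z$, and Eq. (7) follows by continuity. Substituting $y=\omega-\alpha(x')$ in Eq. (6) gives

$$B(x)\,g\big(\omega+\alpha(x)-\alpha(x')\big)=\tilde B\big(\omega-\alpha(x')\big)\,g(c_\omega+x-x').$$

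Both sides are positive on the strip $0<\alpha(x)-\alpha(x')<\ell$. There we take logarithms and apply $\partial_x+\partial_{x'}$, which removes the last factor. The chain rule holds almost everywhere, because $\alpha$ is bi-Lipschitz and $\gamma=\log g$ is locally Lipschitz on $(-\ell/2,\ell/2)$. With $\alpha(x')=\xi$, $\alpha(x)=\xi+t$ and $v=\alpha'\circ\alpha^{-1}$, the result is

$$\big(v(\xi+t)-v(\xi)\big)\,\gamma'(\omega+t)=w_1(\xi+t)+w_2(\xi)$$

for almost all $\xi$ and $t\in(0,\ell)$. Here $w_1=-(\log B)'\circ\alpha^{-1}$ and $w_2(\xi)=-v(\xi)(\log\tilde B)'(\omega-\xi)$. The functions $v,w_1,w_2$ are bounded and have period $\pi$.

Suppose that $\alpha$ is not affine. Then $\hat v(2k)\ne0$ for some integer $k\ge1$. Taking this Fourier coefficient in $\xi$ yields

$$\gamma'(\omega+t)=\frac{\hat w_1(2k)e^{2ikt}+\hat w_2(2k)}{\hat v(2k)(e^{2ikt}-1)}=c_1\cot(kt)+c_2$$

for constants $c_1,c_2$. The left side is locally bounded in $(0,\ell)$. It is unbounded near both ends, where $\gamma\to-\infty$. Thus $c_1\ne0$ and $\ell=\pi/k$.

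It follows that $\gamma'(t)=-c_1\tan(kt)+c_2$. Since $\gamma'$ is real and odd, $c_2=0$ and $c_1$ is real. Integration gives $g(t)=g(0)\cos^p(kt)$ on $(-\ell/2,\ell/2)$, and $p\ge1$ because $g$ is Lipschitz and vanishes at the ends. So $g$ is a power lobe, contrary to assumption. ∎

### Approximate Tuning Surfaces

We now allow errors. Let $\mathcal M=M$ for a broad template, or $\mathcal M=M_1$ for an arbitrary template. For a surface $F$, define

$$d(F)^2=\int\operatorname{dist}(F(x,\cdot),\mathcal M)^2dx+\int\operatorname{dist}(F(\cdot,y),\mathcal M)^2dy,$$

$$e(F)^2=\sum_{|k|\ne|l|}|\hat F(k,l)|^2 .$$

Since $e$ vanishes on plane waves, $e(F)$ is at most the distance from $F$ to any plane wave.

**Lemma 6.** *There is a constant $C_g$ such that $e(F)\le C_g\,d(F)$ for every surface $F$.*

*Proof.* We use the following fact twice. Suppose that a sequence is bounded in $L^2(\mathbb T^2)$, and that the mean squared distance of its rows and columns from the set of differences $M-M$ tends to zero. Then it has a convergent subsequence. Indeed, by Lemma 1, the upper limit of its energy outside the frequencies $|k|,|l|\le L$ tends to zero as $L\to\infty$.

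Suppose that $e(F_n)>n\,d(F_n)$ for all $n$. If $\mathcal M=M$, both sides are homogeneous and we normalize $\|F_n\|=1$. If $\mathcal M=M_1$, we use $e(F_n)\le\|F_n\|\le\|g\|+d(F_n)$. In either case $F_n$ is bounded and $d(F_n)\to0$. A subsequence converges to a non-zero surface with $d=0$, which is a plane wave by Lemma 5(i). After reflecting $y$ if necessary, the limit is $G(x+y)$ with $0\neq G\in\mathcal M$.

Choose $G_n\in\mathcal M$ to minimize $\eta_n=\|F_n-G_n(x+y)\|$. Then $G_n\to G$, $\eta_n\to0$ and $\eta_n\ge e(F_n)>n\,d(F_n)$. Set

$$U_n(x,y)=\frac{F_n(x,y)-G_n(x+y)}{\eta_n}.$$

The set $M-M$ is invariant under positive scaling, and $d(F_n)/\eta_n\to0$. The compactness fact therefore applies again, and a subsequence of $U_n$ converges to a surface $U$ with $\|U\|=1$.

Along a further subsequence, almost every row of $U$ is a limit of quotients $(u_n-G_n(x+\cdot))/\eta_n$ with $u_n\in\mathcal M$. A non-zero element of $M$ is a $C^1$ function, with values in $L^2$, of its first Fourier coefficient, because $g'\in L^2$. These limits are therefore tangent to $\mathcal M$. The same is true for the columns. Writing $z=x+y$, we have almost everywhere

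$$U(x,y)=a(x)G'(z)+b(x)G(z)=\tilde a(y)G'(z)+\tilde b(y)G(z),\tag{8}$$

where $b=\tilde b=0$ if $\mathcal M=M_1$. By Eq. (5) and the linear independence of $G$ and $G'$, all four coefficients have period $\pi$.

We claim that $a(x)=\tilde a(y)$ and $b(x)=\tilde b(y)$ for almost all $(x,y)$ with $z$ in some set $S$ of positive measure. For fixed gain, take $S=\{G'\ne0\}$. For broad $g$, use Eq. (8) at both $y$ and $y+\pi$. This gives two homogeneous linear equations for $a(x)-\tilde a(y)$ and $b(x)-\tilde b(y)$, with determinant

$$G'(z)G(z+\pi)-G(z)G'(z+\pi).$$

This is the numerator of the derivative of $G/(G+G(\cdot+\pi))$, a non-constant Lipschitz function. It is therefore non-zero on a set of positive measure, which proves the claim.

For almost every $z\in S$ we now have $a(x)=\tilde a(z-x)$ for almost all $x$. So $a$ has uncountably many periods and is constant. The same holds for $b$.

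On the other hand, the minimality of $G_n$ makes $U_n$ orthogonal to $G_n'(x+y)$, and also to $G_n(x+y)$ if $\mathcal M=M$. Passing to the limit gives $U=0$, a contradiction. ∎

## Results

### Broad Templates

A neuron can always realize a template by following one input. We call the responses $Bg(\varphi_j)$ and $Bg(\varphi_j+\pi)$, with constant $B\ge0$, **relays**. Let $\Delta(f)$ be the smallest squared distance from $f$ to a relay, and let $\Delta_1(f)$ be the same quantity with $B=1$.

**Theorem 1.** *For every broad template $g$ there is a constant $C_g$ such that, for every $N$ and every response $f$,*

$$D(f)\le\Delta(f)\le C_g\,D(f).$$

*In particular, $D(f)=0$ only for relays. With fixed gain, the bounds $D_1(f)\le\Delta_1(f)\le C_gD_1(f)$ hold for every template, broad or narrow.*

*Proof.* The lower bounds hold because the tuning curves of a relay have the prescribed shape. For the upper bounds, let $\mathcal M$ be as in Lemma 6 and write $\delta$ for the corresponding misfit. All constants below depend only on $g$.

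Form the surface of Eq. (4) with independent, uniform $\varphi,\varepsilon,\varepsilon'$. By Eq. (2), $\mathbb E\,d(F)^2=2\delta$. Let $Q$ be the sum of $\hat f(n)^2$ over all $n$ with at least two non-zero entries. By orthogonality and Lemma 3,

$$\mathbb E\,e(F)^2=\sum_n\hat f(n)^2\,\mathbb P\big(|n\cdot\varepsilon|\ne|n\cdot\varepsilon'|\big)\ge Q/4 .$$

Lemma 6 therefore gives $Q\le C\delta$.

Write $X\approx Y$ if $\mathbb E|X-Y|^2\le C\delta$. Let $u_\varphi\in\mathcal M$ be a measurable choice of a best fit to $R_\varphi$. Put $z=\sum_jc_je^{i\varphi_j}$, where $c_j$ is the coefficient of $f$ at the $j$-th unit vector. By Eq. (1) and the bound on $Q$,

$$\hat u_\varphi(0)\approx\hat R_\varphi(0)\approx\hat f(0),\qquad \hat u_\varphi(1)\approx\hat R_\varphi(1)\approx z .$$

Every $u\in M$ satisfies $|\hat u(1)|=\hat u(0)\hat g(1)/\hat g(0)$. Hence $|z|\approx\hat f(0)\hat g(1)/\hat g(0)$, and so $\operatorname{Var}|z|\le C\delta$. By Lemma 4, there is an index $j$ with

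$$\hat u_\varphi(1)\approx z\approx c_je^{i\varphi_j}.$$

With fixed gain, $|\hat u_\varphi(1)|=\hat g(1)$, and we may replace $c_j$ here by $\pm\hat g(1)$.

Let $f^*$ be the relay whose tuning curve $R^*_\varphi$ has first coefficient $c_je^{i\varphi_j}$. Lemma 1 gives $\mathbb E\|u_\varphi-R_\varphi^*\|^2\le C\delta$. Therefore

$$\|f-f^*\|^2=\mathbb E\|R_\varphi-R^*_\varphi\|^2\le C\delta.\qquad∎$$

A relay is a function of one input, so for broad templates

$$D(f)\ge C_g^{-1}\min_j\mathbb E\operatorname{Var}(f\mid\varphi_j).\tag{9}$$

A fixed fraction of the variance that no single input explains must thus appear as a deviation from the common shape. Since $C_g$ does not depend on the network, Eq. (9) can be averaged over neurons and over random wirings.

### Narrow Templates

The condition at 45° is sharp. Beyond it, a second input becomes possible, but a third requires a power law.

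**Theorem 2.** *Let $g$ be a narrow template.*

*(a) There is a response with $D(f)=0$ that depends on exactly two inputs.*

*(b) If $g$ is not a power lobe, every response with $D(f)=0$ depends on at most two inputs.*

*(c) If $g$ is a power lobe, then for every $N$ there is a response with $D(f)=0$ that depends on all $N$ inputs. Every response with $D(f)=0$ is continuous and has the form*

$$f^{1/p}=\sum_j(a_j\cos k\varphi_j+b_j\sin k\varphi_j)$$

*on each component of $\{f>0\}$. For $k=1$, these responses are exactly $f=\big(\sum_ja_j\cos\varphi_j\big)_+^p$.*

*Proof of (a).* Put $x=(\varphi_1-\varphi_2)/2$, $y=(\varphi_1+\varphi_2)/2$ and

$$f=g(x)g(y)+g(x+\pi)g(y+\pi).$$

This function is $2\pi$-periodic and even in both $\varphi_1$ and $\varphi_2$. Along a tuning curve, $x$ is fixed and $y$ advances by $t$. At most one of $g(x)$ and $g(x+\pi)$ is non-zero, so $R_\varphi\in M$. Since $f$ is non-constant and symmetric in the two inputs, it depends on both.

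*Proof of (b).* By Eq. (2) and Lemma 2, $f$ is Lipschitz, and its restriction to every line in a direction $\varepsilon$ belongs to $M$. Let $P=\{f>0\}$. For $\varphi\in P$, define $\chi_\varepsilon(\varphi)\in(-\ell/2,\ell/2)$ by requiring that $f(\varphi+t\varepsilon)$ be proportional to $g(t+\chi_\varepsilon(\varphi))$. This phase is continuous on $P$.

Apply Lemma 5(ii) to the surface of Eq. (4). Set $\tau(\varepsilon,\varepsilon')=\pm1$ if it is a plane wave in $x\pm y$, and $\tau(\varepsilon,\varepsilon')=0$ if it is blocked. Then $\tau$ is symmetric, $\tau(\varepsilon,\varepsilon)=1$, and

$$\chi_{\varepsilon'}(\varphi+x\varepsilon)=\chi_{\varepsilon'}(\varphi)+\tau(\varepsilon,\varepsilon')\,x\qquad\text{whenever }|x+\chi_\varepsilon(\varphi)|<\ell/2 .$$

This formula shows that $\tau$ is continuous in $\varphi$, and so it is constant on each component $P_0$ of $P$.

The sign vectors span $\mathbb R^N$. Hence $\chi_{\varepsilon'}$ has constant gradient on $P_0$, and $\tau(\varepsilon,\varepsilon')=\varepsilon\cdot\nabla\chi_{\varepsilon'}$ is linear in $\varepsilon$. By symmetry,

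$$\tau(\varepsilon,\varepsilon')=\sum_{j,l}A_{jl}\varepsilon_j\varepsilon'_l$$

for a symmetric matrix $A$. The identity $\tau(\varepsilon,\varepsilon)=1$ forces $A$ to be diagonal with trace one.

Now let $\varepsilon'$ differ from $\varepsilon$ only in coordinate $j$. Then $\tau=1-2A_{jj}$, so $A_{jj}\in\{0,\tfrac12,1\}$. The set $S=\{j:A_{jj}\ne0\}$ therefore has at most two elements. For $j\notin S$ the surface is a function of $x+y$, and $f$ is constant in the direction $\varepsilon-\varepsilon'$, which is the $j$-th axis. Both membership in $P_0$ and the values of $f$ on $P_0$ thus depend only on the coordinates in $S$.

It remains to show that all components have the same set $S$. Suppose that $\psi$ and $\psi'$ lie in components with different sets $S$ and $S'$. These sets share at most one index. We can therefore choose $\varphi$ and $t$ such that $\varphi$ agrees with $\psi$ on $S$, and $\varphi+t\mathbf 1$ agrees with $\psi'$ on $S'$. The line through $\varphi$ in direction $\mathbf 1$ then meets two components of $P$. This is impossible, because it meets $P$ in a single arc.

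*Proof of (c).* Take $a_j>0$ with $a_1>a_2+\dots+a_N$. Let $f=(\sum_ja_j\cos k\varphi_j)_+^p$ for $|\varphi_1|\le\pi/k$, and $f=0$ elsewhere. Along a tuning curve the sum equals $\rho\cos(k(\varphi_1+t)+c)$, where

$$\rho e^{ic}=\sum_ja_je^{ik(\varphi_j-\varphi_1)}.$$

This number has positive real part, so we may take $|c|<\pi/2$. The window $|\varphi_1+t|\le\pi/k$ then contains exactly one complete positive lobe and no part of another. Hence $D(f)=0$.

Conversely, let $D(f)=0$ and $f\neq0$. As in (b), $f$ is Lipschitz, and its restriction to every line in a direction $\varepsilon$ belongs to $M$. On $P$, the function $h=f^{1/p}$ therefore satisfies $(\varepsilon\cdot\nabla)^2h=-k^2h$ as a distribution, for every $\varepsilon$. Averaging over $\varepsilon$ with the weights $1$ and $\varepsilon_j\varepsilon_l$ gives

$$\sum_j\partial_j^2h=-k^2h,\qquad \partial_j\partial_lh=0\quad(j\ne l).$$

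The first equation is elliptic, so $h$ is smooth. By the second, $h$ is locally a sum $\sum_jh_j(\varphi_j)$. The functions $h_j''+k^2h_j$ are then constants with sum zero, which gives the stated form locally. The coefficients are locally constant, and thus constant on each component.

Finally, let $k=1$, and let $L$ be the trigonometric sum belonging to a component $P_0$. The set $\{L>0\}$ is connected, since each coordinate can be moved to a maximizing value without decreasing $L$. The component $P_0$ is open and relatively closed in this set, so the two are equal.

On any line in direction $\mathbf 1$ where $L\not\equiv0$, the only positive arc of $f$ is therefore the one in $P_0$. Such lines are dense, so $f=L_+^p$ everywhere. Since $L(\varphi)=L_+(\varphi)-L_+(\varphi+\pi\mathbf 1)$ is even in each coordinate, the sine terms vanish. Every response of this form has $D(f)=0$, because a sum of cosines of the same frequency is again such a cosine. ∎

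### Cosine Tuning and the Distribution of Selectivity

The linear theory of [9] predicts tuning curves that consist of a constant and a cosine. We now prove a quantitative converse. The best approximation of a response by an affine function of the input rates is

$$f_{\rm lin}=\hat f(0)+\sum_ja_j\cos\varphi_j,\qquad a_j=2\,\mathbb E[f\cos\varphi_j].$$

When a constant and a shifted cosine are fitted to each tuning curve, the mean squared residual is $H=H_{\rm ev}+H_{\rm odd}$, where

$$H_{\rm ev}=\sum_{k\text{ even},\ k\ne0}\mathbb E|\hat R_\varphi(k)|^2,\qquad H_{\rm odd}=\sum_{k\text{ odd},\ |k|\ge3}\mathbb E|\hat R_\varphi(k)|^2 .$$

**Theorem 3.** *Every response satisfies*

$$H\le\|f-f_{\rm lin}\|^2\le2H_{\rm ev}+4H_{\rm odd}\le4H,\tag{10}$$

$$\operatorname{Var}(\mathrm{F0})\le H_{\rm ev},\qquad \mathbb E\Big|2\hat R_\varphi(1)-\sum_ja_je^{i\varphi_j}\Big|^2\le6H_{\rm odd}.\tag{11}$$

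*For $N\ge3$, none of the constants can be improved.*

*Proof.* The function $f-f_{\rm lin}$ consists of the modes with $\sum_j|n_j|\ge2$. Split its energy into $E_{\rm ev}+E_{\rm odd}$ according to the parity of $\sum_j|n_j|$, which is also the parity of $n\cdot\varepsilon$. By Eq. (1),

$$E_{\rm ev}=H_{\rm ev}+\operatorname{Var}(\mathrm{F0}),\qquad E_{\rm odd}=H_{\rm odd}+\tfrac12\,\mathbb E\Big|2\hat R_\varphi(1)-\sum_ja_je^{i\varphi_j}\Big|^2 .$$

For an even mode, Lemma 3 gives $\mathbb P(n\cdot\varepsilon\neq0)\ge1/2$. For an odd mode, $\mathbb P(|n\cdot\varepsilon|\ge3)\ge1/4$. This is immediate if $n$ has one non-zero entry, and follows from Lemma 3 otherwise. Eq. (3) now yields $H_{\rm ev}\ge E_{\rm ev}/2$ and $H_{\rm odd}\ge E_{\rm odd}/4$, which proves all the inequalities.

The lower bound in Eq. (10) is attained by $1+\cos2\varphi_1$. The constants multiplying $H_{\rm ev}$ are attained by $1+\cos\varphi_1\cos\varphi_2$. Those multiplying $H_{\rm odd}$, and the bound $4H$, are attained by $1+\cos\varphi_1\cos\varphi_2\cos\varphi_3$. ∎

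For example, if the residual of the cosine fits is 2% of the variance of the response, then one affine function of the $N$ input rates explains at least 92% of that variance. The theorem also controls the distribution of selectivity.

**Corollary.** *For every response, the standard deviation of F2 is at least*

$$\Big[\tfrac18\Big(\sum_ja_j^2-\max_ja_j^2\Big)\Big]^{1/2}-(6H_{\rm odd})^{1/2}.$$

*Suppose further that, along a sequence of responses,*

$$H_{\rm odd}\to0,\qquad |a_1|\to\mu,\qquad \sum_{j\ge2}a_j^2\to2\sigma^2>0,\qquad \max_{j\ge2}|a_j|\to0 .$$

*Then F2 converges in distribution to the Rice law, with density*

$$\frac{r}{\sigma^2}\,e^{-(r^2+\mu^2)/(2\sigma^2)}\,I_0\Big(\frac{r\mu}{\sigma^2}\Big),\qquad r\ge0 .$$

*Proof.* By Eq. (11), F2 differs from $|\sum_ja_je^{i\varphi_j}|$ by at most $(6H_{\rm odd})^{1/2}$ in $L^2$. The first claim follows from Lemma 4. For the second, factor out $e^{i\varphi_1}$ and apply Lindeberg's central limit theorem to the terms with $j\ge2$. ∎

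The Rice law itself does not imply linearity. Let $Y_1,\dots,Y_n$ be products of three cosines, taken over disjoint triples of inputs other than the first, and set

$$f=r_b+\mu\cos\varphi_1+c\,n^{-1/2}\sum_{i=1}^nY_i ,$$

with $\mu,c>0$ and $r_b$ large enough to keep the rate positive. Then F0 is constant. The triples contribute independent, rotation-invariant terms to $2\hat R_\varphi(1)$, with total mean square $3c^2/16$. As $n\to\infty$, F2 therefore tends to the Rice law with $2\sigma^2=3c^2/16$. Yet the contribution of these inputs has no linear part at all.

## Discussion

We determined which symmetric, single-peaked Lipschitz tuning curves can be shared, up to gain and shift, in networks without feature-specific connectivity. A broad shape requires each neuron to follow a single input, and an approximately shared shape requires approximately the same. A narrow shape admits a second input, and only power lobes admit more.

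### Sources of Tuning Diversity

Sadeh and Rotter [9] traced the diversity in their networks to the heterogeneous POs of presynaptic neurons. Eq. (9) shows that, for broad templates, no choice of dynamics or topology can retain this influence and conceal it behind a common shape. The bound also covers the unstable networks for which the linear prediction failed.

Influence is measured here by variance over assignments of POs. A contribution that averages out, such as uniform feedback inhibition in a large network, is compatible with being close to a relay and can still determine the template. The ring model [4] lies outside our assumptions, because its wiring depends on the POs.

### Linear and Nonlinear Mechanisms

Linear descriptions of recurrent networks are usually derived from a model, by expansion about an operating point [8, 9] or in a limit of large random networks [15]. Theorem 3 instead infers linearity from the tuning curves, at finite size. It shows that the residual of the cosine fit is a sufficient test of the conclusion of [9], whereas a Rice-shaped histogram of F2 is not.

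Similarly, the characterization of power laws in [10, 11] presupposes a static nonlinearity acting on a given input. Theorems 1 and 2 derive both the power law and the summation that precedes it, as soon as a neuron with an exactly preserved template depends on three inputs.

Our results have relatives in other fields. Theorem 1 is modeled on the Friedgut–Kalai–Naor theorem [13] and Kalai's quantitative form of Arrow's theorem [16], in which consistent aggregation of preferences forces a near-dictator. Theorem 3 is a linearity test in the spirit of [17]. On the sphere, Ryabogin [18] studied pairs of functions that agree up to rotation on every great circle, and Myroshnychenko, Ryabogin and Saroglou [19] deduced that a function is affine from the vanishing of Fourier modes on great circles. Our proofs do not invoke these theorems.

### Future Directions

The constant in Theorem 1 comes from compactness, and we have no numerical value for it. Theorem 2 concerns exact agreement only, and its examples are response functions that we have not realized with integrate-and-fire neurons. A quantitative version of that theorem, and a classification that allows a freely fitted additive baseline, remain open.

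Our bounds refer to averages over POs, to a template fixed in advance, and to complete tuning curves. With the eight orientations sampled in [9], high harmonics can be mistaken for low ones, so applying Theorem 3 to such data requires a smoothness assumption or denser sampling. Finally, it would be useful to know how much feature-specific connectivity is needed to escape Eq. (9), since such connectivity develops after eye opening [5].

## References

1. Ringach DL, Shapley RM, Hawken MJ (2002) Orientation selectivity in macaque V1: diversity and laminar dependence. J Neurosci 22: 5639–5651.
2. Niell CM, Stryker MP (2008) Highly selective receptive fields in mouse visual cortex. J Neurosci 28: 7520–7536.
3. Goris RLT, Simoncelli EP, Movshon JA (2015) Origin and function of tuning diversity in macaque visual cortex. Neuron 88: 819–831.
4. Ben-Yishai R, Lev Bar-Or R, Sompolinsky H (1995) Theory of orientation tuning in visual cortex. Proc Natl Acad Sci USA 92: 3844–3848.
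5. Ko H, Cossell L, Baragli C, Antolik J, Clopath C, et al. (2013) The emergence of functional microcircuits in visual cortex. Nature 496: 96–100.
6. Hansel D, van Vreeswijk C (2012) The mechanism of orientation selectivity in primary visual cortex without a functional map. J Neurosci 32: 4049–4064.
7. Pehlevan C, Sompolinsky H (2014) Selectivity and sparseness in randomly connected balanced networks. PLoS ONE 9: e89992.
8. Sadeh S, Cardanobile S, Rotter S (2014) Mean-field analysis of orientation selectivity in inhibition-dominated networks of spiking neurons. arXiv:1401.4668.
9. Sadeh S, Rotter S (2014) Distribution of orientation selectivity in recurrent networks of spiking neurons with different random topologies. arXiv:1406.0139.
10. Miller KD, Troyer TW (2002) Neural noise can explain expansive, power-law nonlinearities in neural response functions. J Neurophysiol 87: 653–659.
11. Hansel D, van Vreeswijk C (2002) How noise contributes to contrast invariance of orientation tuning in cat visual cortex. J Neurosci 22: 5118–5128.
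12. Erdős P (1945) On a lemma of Littlewood and Offord. Bull Amer Math Soc 51: 898–902.
13. Friedgut E, Kalai G, Naor A (2002) Boolean functions whose Fourier transform is concentrated on the first two levels. Adv Appl Math 29: 427–437.
14. Jendrej J, Oleszkiewicz K, Wojtaszczyk JO (2015) On some extensions of the FKN theorem. Theory Comput 11: 445–469.
15. Clark DG (2026) Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489.
16. Kalai G (2002) A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. Adv Appl Math 29: 412–426.
17. Blum M, Luby M, Rubinfeld R (1993) Self-testing/correcting with applications to numerical problems. J Comput Syst Sci 47: 549–595.
18. Ryabogin D (2012) On the continual Rubik's cube. Adv Math 231: 3429–3444.
19. Myroshnychenko S, Ryabogin D, Saroglou C (2026) On convex bodies with rotationally symmetric planar projections. arXiv:2609.27192.
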